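\documentclass[letterpaper,10pt,reqno]{amsart}
\usepackage{amsmath,amssymb,amsthm,bm}
\usepackage{geometry}
\usepackage{hyperref}

\newtheorem{teo}{Theorem}[section]
\newtheorem{prop}[teo]{Proposition}
\newtheorem{cor}[teo]{Corollary}
\newtheorem{pro}[teo]{Problem}
\newtheorem{algo}[teo]{Algorithm}
\theoremstyle{remark}
\newtheorem{rem}[teo]{Remark}
\numberwithin{equation}{section}
\renewcommand{\theenumi}{\roman{enumi}}
\renewcommand{\labelenumi}{\textnormal{(\theenumi)}}

\newcommand{\N}{\mathbb N}
\newcommand{\R}{\mathbb R}
\newcommand{\HH}{\mathcal H}
\newcommand{\GG}{\mathcal G}
\newcommand{\id}{\mathrm{Id}}
\newcommand{\w}{\bm w}
\newcommand{\wb}{\overline{\bm w}}
\newcommand{\wh}{\widehat{\bm w}}
\newcommand{\weak}{\rightharpoonup}
\newcommand{\scal}[2]{\langle #1\mid #2\rangle}

\title[A short proof for Forward Primal-Dual Half-Forward]
{A Short Convergence Proof for the Forward Primal-Dual Half-Forward Algorithm}
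\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
We give a short proof of Rold\'an's weak convergence theorem for the Forward
Primal-Dual Half-Forward algorithm, in arbitrary real Hilbert spaces and for the
whole range of step-sizes. The proof consists of one inequality, used twice.
Centered at a solution, it gives Fej\'er monotonicity. Centered and evaluated at a
weak cluster point, it shows that this point is a solution. We need no warped
resolvent, no inverse of the primal-dual metric, no theorem on the maximality of a
sum, and no closedness property of monotone graphs.

\bigskip
\noindent\textbf{Keywords.} \textit{Monotone inclusion, primal-dual splitting,
Fej\'er monotonicity, demiclosedness, weak convergence.}

\bigskip
\noindent 2020 \textit{Mathematics Subject Classification.} 47H05, 65K05, 65K15, 90C25.
\end{abstract}

\maketitle

\section{Introduction}

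Many models in convex optimization, imaging, and saddle point theory ask for a zero of
$A+L^*BL+C+D$. Here $A$ and $B$ are accessed through their resolvents, $L$ is linear,
$C$ is Lipschitz, and $D$ is cocoercive. This article concerns the convergence proof of
a method that treats each of these operators separately.

When $C=0$, the inclusion can be solved by the algorithm of Condat and V\~u
\cite{Condat,Vu}, which extends that of Chambolle and Pock \cite{CP}. When the composite
term is absent, it can be solved by the Forward-Backward-Half-Forward algorithm (FBHF)
\cite{BD}, which extends that of Tseng \cite{Tseng}. Rold\'an \cite{Roldan} merged the
two schemes into the Forward Primal-Dual Half-Forward algorithm (FPDHF) and established
its weak convergence in \cite[Theorem~4.2]{Roldan}.

We know of two routes to this theorem. The original one estimates the primal and dual
variables separately and recombines the cross terms into a Lyapunov function. The second
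is due to Maul\'en, Rold\'an, and Vega \cite{MRV}, who identify FPDHF with a nonlinear
forward-backward, or warped resolvent, iteration \cite{BuiC,Giselsson}. Their general
theorem applies once a nonlinear kernel has been constructed and Lipschitz and
cocoercivity conditions have been checked relative to a metric and its inverse.
Marcavillaca and Rold\'an \cite{MR} recently extended this route to inexact resolvents.
In each of these works a descent estimate is followed by a separate argument for the
cluster points. That argument invokes the maximal monotonicity of a sum of operators and
the weak-strong closedness of its graph.

Our proof removes the separate argument. We show that the descent inequality holds not
only relative to a solution, but relative to any weak limit $\wb$ of approximate fixed
points (Proposition~\ref{prop:key}). For a step taken from $\wb$ itself, the inequality
says that a sum of two squares is at most zero, and so $\wb$ is a solution. The
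inequality comes straight from the two resolvent equations, without a nonlinear kernel or
an inverse metric.

The ingredients have well-known sources. The metric is the one of He and Yuan \cite{HY},
Condat \cite{Condat}, and V\~u \cite{Vu}; its quadratic form is the Lyapunov function of
\cite{Roldan}. The descent computation follows the hybrid proximal extragradient method
of Solodov and Svaiter \cite{SS}, with the cocoercive term handled as in \cite{Svaiter};
a preconditioned version is due to Alves, Lorenz, and Naldi \cite{ALN}. Taking a step
from the cluster point is the idea behind Browder's demiclosedness principle for
nonexpansive maps \cite{Browder}, an extension of which Bauschke \cite{Bauschke} used to
shorten the analysis of Douglas--Rachford splitting. The final lines are Opial's argument
\cite{Opial}. Our contribution is to arrange these ideas so that a single estimate proves
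the whole theorem, although the iteration map is not assumed to be nonexpansive.

Section~\ref{sec:problem} recalls the problem and the algorithm, and
Section~\ref{sec:pre} fixes the notation. The complete proof is in
Section~\ref{sec:conv}.

\section{Problem Statement and Algorithm}\label{sec:problem}

We keep the hypotheses of \cite[Problem~2.1]{Roldan}.

\begin{pro}\label{pro:main}
Let $\HH$ and $\GG$ be real Hilbert spaces, $\rho\in\R$, and $\zeta,\beta>0$. The data are
a maximally $\rho$-monotone operator $A\colon\HH\to2^{\HH}$, a maximally monotone operator
$B\colon\GG\to2^{\GG}$, a bounded linear operator $L\colon\HH\to\GG$, a $\zeta$-Lipschitz
operator $C\colon\HH\to\HH$ for which $A+C$ is maximally monotone, and a
$\beta$-cocoercive operator $D\colon\HH\to\HH$. We seek a point of
\[
\bm Z=\big\{(x,u)\in\HH\times\GG \;\big|\; 0\in(A+C+D)x+L^*u\ \text{ and }\ Lx\in B^{-1}u\big\},
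\]
and we assume that $\bm Z\neq\varnothing$.
\end{pro}

If $(x,u)\in\bm Z$, then $x$ is a zero of $A+L^*BL+C+D$. The FPDHF algorithm reads as
follows.

\begin{algo}\label{algo:main}
In the setting of Problem~\ref{pro:main}, choose $\sigma,\tau>0$ with $\tau\rho>-1$ and
$(x_0,u_0)\in\HH\times\GG$, and iterate
\begin{equation}\label{eq:algo}
(\forall n\in\N)\quad
\left\lfloor
\begin{array}{l}
z_{n+1}=J_{\tau A}\big(x_n-\tau(L^*u_n+Cx_n+Dx_n)\big)\\[1mm]
x_{n+1}=z_{n+1}-\tau(Cz_{n+1}-Cx_n)\\[1mm]
u_{n+1}=J_{\sigma B^{-1}}\big(u_n+\sigma L(z_{n+1}+x_{n+1}-x_n)\big).
\end{array}
\right.
\end{equation}
\end{algo}

This is \cite[Algorithm~2.3]{Roldan} with its storage variables eliminated. There, the
argument of $L$ is written $2z_{n+1}-x_n-q_{n+1}$, where $q_{n+1}=z_{n+1}-x_{n+1}$.

\section{Preliminaries and Notation}\label{sec:pre}

Scalar products are written $\scal{\cdot}{\cdot}$, and $\to$ and $\weak$ stand for strong
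and weak convergence. An operator $M$ is $\rho$-monotone if
$\scal{x-y}{a-b}\ge\rho\|x-y\|^2$ whenever $a\in Mx$ and $b\in My$. It is maximally so if
its graph has no proper extension with this property, and ``monotone'' means $\rho=0$.
The operator $D$ is $\beta$-cocoercive if $\scal{Dx-Dy}{x-y}\ge\beta\|Dx-Dy\|^2$ for all
$x$ and $y$.

The resolvent $J_M=(\id+M)^{-1}$ is characterized by $p\in J_My\Leftrightarrow y-p\in Mp$.
By Minty's theorem \cite[Theorem~21.1]{BC}, it is single-valued and everywhere defined
when $M$ is maximally monotone. This applies to $\sigma B^{-1}$ and to
$M=\tau(1+\tau\rho)^{-1}(A-\rho\,\id)$. Since $\id+\tau A=(1+\tau\rho)(\id+M)$, both
resolvents in \eqref{eq:algo} are single-valued and everywhere defined. We use no other
result on monotone operators.

We need two standard facts about Hilbert spaces. First, a bounded sequence has a weak
sequential cluster point, and it converges weakly if it has only one. Second, if
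$a_k\to a$ and $b_k\weak b$, then $\scal{a_k}{b_k}\to\scal{a}{b}$. Finally, expanding the
squares gives, for any scalar product,
\begin{equation}\label{eq:four}
\|a-d\|^2-\|b-d\|^2=\|a-c\|^2-\|b-c\|^2+2\scal{a-b}{c-d}.
\end{equation}

\section{Convergence Theory}\label{sec:conv}

Throughout this section, $\sigma,\tau>0$, $\tau\rho>-1$, and
\begin{equation}\label{eq:step}
\sigma\tau\|L\|^2+\tau^2\zeta^2+\frac{\tau}{2\beta}<1.
\end{equation}
Thus $\alpha=1-\sigma\tau\|L\|^2$ and
$\delta=1-\alpha^{-1}\big(\tau^2\zeta^2+\tau/(2\beta)\big)$ are strictly positive.

On $\HH\times\GG$, define the bounded self-adjoint operator
$V(x,u)=(x-\tau L^*u,\ \frac\tau\sigma u-\tau Lx)$ and set
$\scal{\cdot}{\cdot}_V=\scal{V\cdot}{\cdot}$. Completing the square yields
\begin{equation}\label{eq:norm}
\|(x,u)\|_V^2=\|x\|^2-\sigma\tau\|Lx\|^2+\frac\tau\sigma\|u-\sigma Lx\|^2
\ge\alpha\|x\|^2+\frac\tau\sigma\|u-\sigma Lx\|^2 .
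\end{equation}
The right-hand side controls $\|x\|$ and $\|u-\sigma Lx\|$, hence also $\|u\|$. Therefore
$\|\cdot\|_V$ is a Hilbert norm equivalent to the product norm, and it defines the same
strong and weak convergence. Note also that $\|(x,0)\|_V=\|x\|$.

Given $\w=(x,u)$, let $z,x^+,u^+$ be the output of one step of \eqref{eq:algo} from $\w$,
and put
\[
P\w=(z,u^+),\qquad T\w=(x^+,u^+).
\]
These two points differ only in the first coordinate, so
\begin{equation}\label{eq:err}
\|T\w-P\w\|_V=\tau\|Cz-Cx\|\le\tau\zeta\|x-z\|.
\end{equation}
Moreover, $z=x$ if and only if $0\in(A+C+D)x+L^*u$. In that case $x^+=x$, and then
$u^+=u$ if and only if $Lx\in B^{-1}u$. Consequently,
\begin{equation}\label{eq:fix}
P\w=\w\quad\Longleftrightarrow\quad\w\in\bm Z.
\end{equation}

The next proposition contains the only estimate we need. The point $\wb$ in it is not
assumed to be a solution.

\begin{prop}\label{prop:key}
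Let $(\w'_k)_{k\in\N}$ be a sequence in $\HH\times\GG$ such that $\w'_k\weak\wb$ and
$\w'_k-P\w'_k\to0$. Then
\begin{equation}\label{eq:key}
(\forall\w\in\HH\times\GG)\qquad
\|T\w-\wb\|_V^2+\delta\|\w-P\w\|_V^2\le\|\w-\wb\|_V^2.
\end{equation}
\end{prop}

\begin{proof}
Let $\w=(x,u)$. The two resolvent equations in \eqref{eq:algo} give
\[
x-x^+-\tau L^*u-\tau Dx\in\tau(A+C)z,\qquad
\tfrac\tau\sigma(u-u^+)+\tau L(z+x^+-x)\in\tau B^{-1}u^+.
\]
Add $\tau L^*u^+$ to the first inclusion and $-\tau Lz$ to the second. The result is
\begin{equation}\label{eq:incl}
V(\w-T\w)-\tau(Dx,0)\in\tau\bm M(P\w),
\quad\text{where }\ \bm M(y,v)=\big((A+C)y+L^*v\big)\times\big(B^{-1}v-Ly\big).
\end{equation}
The operator $\bm M$ is monotone, because $A+C$ and $B^{-1}$ are monotone and
$(y,v)\mapsto(L^*v,-Ly)$ is skew. Take a second point $\w'=(x',u')$, with
$P\w'=(z',u'^+)$, and set $e=(x-z)-(x'-z')$, so that $z-z'=x-x'-e$. Using
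\eqref{eq:incl} at $\w$ and $\w'$, and then the cocoercivity of $D$, we get
\begin{align*}
\scal{(\w-T\w)-(\w'-T\w')}{P\w-P\w'}_V
&\ge\tau\scal{Dx-Dx'}{z-z'}\\
&\ge\tau\beta\|Dx-Dx'\|^2-\tau\scal{Dx-Dx'}{e}
\ \ge\ -\frac{\tau}{4\beta}\|e\|^2.
\end{align*}
Now take $\w'=\w'_k$ and let $k\to+\infty$. By assumption, $P\w'_k\weak\wb$ and
$x'_k-z'_k\to0$; by \eqref{eq:err}, also $\w'_k-T\w'_k\to0$. Hence
\[
2\scal{\w-T\w}{P\w-\wb}_V\ge-\frac{\tau}{2\beta}\|x-z\|^2.
\]
Insert this bound and \eqref{eq:err} into \eqref{eq:four}, with
$(a,b,c,d)=(\w,T\w,P\w,\wb)$, to obtain
\[
\|\w-\wb\|_V^2-\|T\w-\wb\|_V^2
\ge\|\w-P\w\|_V^2-\Big(\tau^2\zeta^2+\frac{\tau}{2\beta}\Big)\|x-z\|^2.
\]
Since $\alpha\|x-z\|^2\le\|\w-P\w\|_V^2$ by \eqref{eq:norm}, the right-hand side is at
least $\delta\|\w-P\w\|_V^2$.
\end{proof}

We now deduce the main theorem of \cite{Roldan}, with its original hypotheses and
conclusions.

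\begin{teo}[{\cite[Theorem~4.2]{Roldan}}]\label{teo:main}
In the setting of Problem~\ref{pro:main}, run Algorithm~\ref{algo:main} with step-sizes
that satisfy, for some $\varepsilon\in\,]0,1[$,
\begin{equation}\label{eq:stepeps}
\tau\le2\beta\varepsilon\qquad\text{and}\qquad
\tau\sigma\|L\|^2+\tau^2\zeta^2<1-\varepsilon.
\end{equation}
Then:
\begin{enumerate}
\item\label{teo:i} The series $\sum_n\|z_{n+1}-x_n\|^2$, $\sum_n\|x_{n+1}-x_n\|^2$, and
$\sum_n\|u_{n+1}-u_n\|^2$ converge.
\item\label{teo:ii} The sequence $(x_n,u_n)_{n\in\N}$ converges weakly to a point of
$\bm Z$.
\end{enumerate}
\end{teo}

\begin{proof}
Condition \eqref{eq:stepeps} implies \eqref{eq:step}. Set $\w_n=(x_n,u_n)$, so that
$\w_{n+1}=T\w_n$ and $\w_n-P\w_n=(x_n-z_{n+1},u_n-u_{n+1})$.

\eqref{teo:i} Let $\wb\in\bm Z$. By \eqref{eq:fix}, Proposition~\ref{prop:key} applies to
the constant sequence $\w'_k=\wb$, and it gives
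\[
(\forall n\in\N)\qquad
\|\w_{n+1}-\wb\|_V^2+\delta\|\w_n-P\w_n\|_V^2\le\|\w_n-\wb\|_V^2.
\]
Thus $(\|\w_n-\wb\|_V)_{n\in\N}$ converges and $\sum_n\|\w_n-P\w_n\|_V^2<+\infty$. By the
equivalence of norms, the first and third series converge. So does the second, because
$\|x_{n+1}-x_n\|\le(1+\tau\zeta)\|z_{n+1}-x_n\|$.

\eqref{teo:ii} We have just seen that $(\w_n)_{n\in\N}$ is bounded and that
$\w_n-P\w_n\to0$. Let $\wb$ now be any weak sequential cluster point. Apply
Proposition~\ref{prop:key} to a subsequence converging weakly to $\wb$, and choose
$\w=\wb$:
\[
\|T\wb-\wb\|_V^2+\delta\|\wb-P\wb\|_V^2\le0.
\]
By \eqref{eq:fix}, $\wb\in\bm Z$. If $\wh$ is another weak sequential cluster point, then
$\wh\in\bm Z$ as well, and so
\[
2\scal{\w_n}{\wb-\wh}_V=\|\w_n-\wh\|_V^2-\|\w_n-\wb\|_V^2+\|\wb\|_V^2-\|\wh\|_V^2
\]
converges. Computing its limit along the two subsequences gives
$\scal{\wb}{\wb-\wh}_V=\scal{\wh}{\wb-\wh}_V$, that is, $\wb=\wh$. Hence $\w_n\weak\wb$.
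\end{proof}

\begin{rem}
\begin{enumerate}
\item Conditions \eqref{eq:step} and \eqref{eq:stepeps} describe the same step-sizes: for
the converse implication, take $\varepsilon=\tau/(2\beta)$. The auxiliary parameters
$\varepsilon$ and $\kappa$ of \cite[Proposition~4.1]{Roldan} are not needed.
\item Maximality was used only to ensure that the resolvents in \eqref{eq:algo} are
everywhere defined. The operators $A+C$ and $\bm M$ enter through their monotonicity
alone. By contrast, the proofs of \cite[Theorem~4.2]{Roldan}, \cite[Theorem~3.6]{MRV},
and \cite[Theorem~3.5]{MR} identify cluster points by means of the sum theorem
\cite[Corollary~25.5]{BC} and the closedness result \cite[Proposition~20.38]{BC}. Here
the choice $\w=\wb$ in \eqref{eq:key} replaces both.
\item The proof remains valid for $\zeta=0$ and for $L=0$. It therefore covers the
Condat--V\~u algorithm ($C=0$) for $\sigma\tau\|L\|^2<1-\tau/(2\beta)$. It also covers
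FBHF ($B=0$, $L=0$) for $\tau^2\zeta^2+\tau/(2\beta)<1$, that is, for
$\tau<4\beta/(1+\sqrt{1+16\beta^2\zeta^2})$.
\end{enumerate}
\end{rem}

The case without a cocoercive term, considered in \cite[Corollary~4.4]{Roldan}, follows
at once.

\begin{cor}
Suppose that $D=0$ and run Algorithm~\ref{algo:main} with
$\sigma\tau\|L\|^2+\tau^2\zeta^2<1$. Then both conclusions of Theorem~\ref{teo:main} hold.
\end{cor}

\begin{proof}
The zero operator is $\beta$-cocoercive for every $\beta>0$, and \eqref{eq:step} holds
when $\beta$ is large.
\end{proof}

\section{Conclusion}

In the standard primal-dual metric, a step of FPDHF is the monotone inclusion
\eqref{eq:incl} together with the error bound \eqref{eq:err}. Comparing two such steps
gives \eqref{eq:key}, and this one inequality yields the summability statements, the
Fej\'er property, and the optimality of weak cluster points. Apart from the existence of
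the resolvents, the convergence theorem of \cite{Roldan} thus rests only on the
definitions and on elementary Hilbert space facts.

\begin{thebibliography}{99}

\bibitem{ALN} M.~M. Alves, D.~A. Lorenz, and E.~Naldi, \emph{A general framework for
inexact splitting algorithms with relative errors and applications to Chambolle--Pock and
Davis--Yin methods}, arXiv:2407.05893, 2024.

\bibitem{Bauschke} H.~H. Bauschke, \emph{New demiclosedness principles for (firmly)
nonexpansive operators}, arXiv:1103.0991, 2011.

\bibitem{BC} H.~H. Bauschke and P.~L. Combettes, \emph{Convex Analysis and Monotone
Operator Theory in Hilbert Spaces}, 2nd ed., Springer, 2017.

\bibitem{BD} L.~M. Brice\~no-Arias and D.~Davis, \emph{Forward-backward-half forward
algorithm for solving monotone inclusions}, SIAM J. Optim. 28 (2018), 2839--2871.

\bibitem{Browder} F.~E. Browder, \emph{Semicontractive and semiaccretive nonlinear
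mappings in Banach spaces}, Bull. Amer. Math. Soc. 74 (1968), 660--665.

\bibitem{BuiC} M.~N. B\`ui and P.~L. Combettes, \emph{Warped proximal iterations for
monotone inclusions}, J. Math. Anal. Appl. 491 (2020), 124315.

\bibitem{CP} A.~Chambolle and T.~Pock, \emph{A first-order primal-dual algorithm for
convex problems with applications to imaging}, J. Math. Imaging Vision 40 (2011),
120--145.

\bibitem{Condat} L.~Condat, \emph{A primal-dual splitting method for convex optimization
involving Lipschitzian, proximable and linear composite terms}, J. Optim. Theory Appl.
158 (2013), 460--479.

\bibitem{Giselsson} P.~Giselsson, \emph{Nonlinear forward-backward splitting with
projection correction}, SIAM J. Optim. 31 (2021), 2199--2226.

\bibitem{HY} B.~He and X.~Yuan, \emph{Convergence analysis of primal-dual algorithms for
a saddle-point problem: from contraction perspective}, SIAM J. Imaging Sci. 5 (2012),
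119--149.

\bibitem{MR} R.~T. Marcavillaca and F.~Rold\'an, \emph{Inexact warped resolvent
iterations}, arXiv:2606.15426, 2026.

\bibitem{MRV} J.~J. Maul\'en, F.~Rold\'an, and C.~Vega, \emph{Relaxed and inertial
nonlinear forward-backward algorithm}, arXiv:2507.18856, 2025.

\bibitem{Opial} Z.~Opial, \emph{Weak convergence of the sequence of successive
approximations for nonexpansive mappings}, Bull. Amer. Math. Soc. 73 (1967), 591--597.

\bibitem{Roldan} F.~Rold\'an, \emph{Forward primal-dual half-forward algorithm for
splitting four operators}, arXiv:2310.17265, 2023.

\bibitem{SS} M.~V. Solodov and B.~F. Svaiter, \emph{A hybrid approximate
extragradient-proximal point algorithm using the enlargement of a maximal monotone
operator}, Set-Valued Anal. 7 (1999), 323--345.

\bibitem{Svaiter} B.~F. Svaiter, \emph{A class of Fej\'er convergent algorithms,
approximate resolvents and the hybrid proximal-extragradient method}, J. Optim. Theory
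Appl. 162 (2014), 133--153.

\bibitem{Tseng} P.~Tseng, \emph{A modified forward-backward splitting method for maximal
monotone mappings}, SIAM J. Control Optim. 38 (2000), 431--446.

\bibitem{Vu} B.~C. V\~u, \emph{A splitting algorithm for dual monotone inclusions
involving cocoercive operators}, Adv. Comput. Math. 38 (2013), 667--681.

\end{thebibliography}

\end{document}
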